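\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fhat}{\hat{f}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary proof of optimal rates for density estimation\\
with expand-and-sparsify representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expand-and-sparsify representation encodes a unit vector in $\RR^d$ by
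recording which $k$ out of $m$ random directions are nearest to it. Sinha and
Tosh proved that a linear readout of this code estimates a H\"older density at
the minimax rate in $\ell_\infty$. Their proof rests on a relative-deviation
Vapnik--Chervonenkis inequality, which counts the directions in all spherical
caps at once. We prove their theorem without uniform convergence. We allow the
counts to be wrong around an exceptional set of points, and Markov's inequality
shows that this set has very small volume. That one fact controls both the
volume and the diameter of every response region. The only concentration
inequality used is the tail bound for a single binomial variable. The resulting
bound has explicit constants and depends more mildly on the dimension and the
confidence level.
\end{abstract}

\section{Introduction}\label{sec:intro}

A fruit fly encodes an odor by sending about fifty input channels through
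apparently random connections to about two thousand neurons, and then silencing
all but the most active of these \citep{turner2008,caron2013}. The
expand-and-sparsify model keeps two features of this circuit: a random linear
map into a large space, and a competition that leaves $k$ winners.
\citet{dasgupta2020} showed that linear functions of the resulting binary code
approximate any Lipschitz function of the input.

\citet{sinha2026} showed that the code also supports optimal density
estimation. Each coordinate keeps count of the sample points that activate it,
and the estimate at $x$ is a rescaled average of the $k$ counts selected by $x$.
Their main theorem (Theorem~5.7 in their paper) bounds the $\ell_\infty$ error
of this estimator. The difficulty is geometric. The inputs that activate a
given coordinate form a random region, which depends on all $m$ directions, and
every such region must be shown to have small diameter and nearly the right
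volume. They do so by trapping each region between two almost equal caps. For
this they use a Vapnik--Chervonenkis (VC) bound that counts the directions in
every cap up to a small relative error.

In this work, we observe that it suffices to have accurate counts around
\emph{most} points. Let $Z$ be the set of points whose $k$-nearest-neighbor cap
has an atypical volume. A fixed point is very unlikely to lie in $Z$, so $Z$ has
very small volume with high probability. A small set cannot change the volume of
a region by much. It also cannot contain a cap of appreciable radius, so every
point is close to a point outside $Z$, and this bounds the diameters. The final
guarantee holds at every point of the sphere, including the points of $Z$.

Our contributions are these:
\begin{itemize}
\item We give a short, self-contained proof of the theorem of
\citet{sinha2026}, under its original hypotheses. It uses no symmetrization,
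shattering bound or net.
\item The proof replaces the factor $c_0\log(2/\delta)\sqrt{d\log m}$ in their
bound, where $c_0$ is an unspecified constant and $2\delta$ is the failure
probability, by $3\sqrt{2d+\log(2m/\delta)}$.
\item We deduce the rate $O\big((\log n/n)^{\beta/(2\beta+d-1)}\big)$ for
$\beta$-H\"older densities, with high probability and in expectation. For
completeness we also prove the matching lower bound, by a standard method.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:notations}
fixes notation. Section~\ref{sec:estimator} recalls the estimator,
Section~\ref{sec:rates} states the results, and Section~\ref{sec:conclusions}
discusses their scope.

\section{Related work}\label{sec:related}

\paragraph{Density estimation.}
The $\ell_\infty$ minimax rate for smooth densities is classical; see
\citet{khasminskii1979} for the lower bound and \citet{tsybakov2009} for the
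general techniques. Estimation on the sphere is studied by \citet{baldi2009},
among others. Our lower bound uses the usual family of disjoint bumps together
with the second moment method for mixtures \citep{ingster2003}, and we claim no
novelty for it.

\paragraph{Expand-and-sparsify representations.}
The closest work is that of \citet{sinha2026}, whose proof is the only earlier
one we know of. The estimator is theirs. So are the reduction to volumes and
diameters, the comparison of a region with two caps, and the use of Bernstein's
inequality for the sample counts. Their geometric analysis extends the diameter
bound of \citet{dasgupta2020}. Both papers rely on uniform bounds for balls
from \citet{chaudhuri2010}, which rest in turn on relative-deviation
symmetrization, Sauer's lemma and the VC dimension of balls. This is the part of
the argument that we remove. The cap estimate we need is essentially Lemma~12(a)
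of \citet{dasgupta2020}; we obtain it by the familiar projection argument in
place of their calculation with Beta distributions. In a different direction,
\citet{asghari2026} study expansions that are learned from data.

\paragraph{Nearest neighbor methods.}
Computing the expected volume of a random set by Fubini's theorem goes back at
least to \citet{robbins1944}. We borrow its use for nearest neighbors from the
proof of Theorem~1 of \citet{chaudhuri2014}, who bound the mass of the bad query
points by Markov's inequality and add it to the misclassification rate. An
$\ell_\infty$ bound allows no query point to be discarded. We reach the bad
points through the Lipschitz property of the nearest neighbor radius, as one
does in net arguments. The response regions are called catchment areas in the
literature on matching. \citet{lin2023} study the moments of their measure and
use the same counts to estimate density ratios, and \citet{devroye2017} treat
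Voronoi cells, the case $k=1$.

\section{Notations}\label{sec:notations}

We take integers $d\ge2$, $m\ge2$ and $1\le k\le m$, and put $p=k/m$. The unit
sphere of $\RR^d$ is $\Sph$. Its surface measure is $\vol$, its area is
$S_{d-1}=2\pi^{d/2}/\Gamma(d/2)$, and $\nu=\vol/S_{d-1}$ is the uniform
distribution. Diameters and the balls $B(x,r)\subset\Sph$ refer to the Euclidean
norm $\|\cdot\|$. The angle $\angle(x,y)\in[0,\pi]$ is also a metric on $\Sph$,
and $\|x-y\|=2\sin(\angle(x,y)/2)$. We write
\[
V(a)=\nu\{y:\angle(x,y)\le a\}
\]
for the mass of a cap of angular radius $a$. It does not depend on $x$, and it
increases strictly and continuously from $0$ to $1$ on $[0,\pi]$.

The sample $x_1,\dots,x_n$ is drawn i.i.d.\ from a bounded density $f$ on $\Sph$.
For a set $A$, we write $f(A)=\int_A f\,d\vol$ and let $f_n(A)$ be the fraction
of the sample in $A$. Logarithms are natural. The main text contains statements
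and sketches, and Appendix~\ref{app:proofs} contains complete proofs.

\section{Expand-and-sparsify density estimation}\label{sec:estimator}

Draw directions $\theta_1,\dots,\theta_m$ i.i.d.\ from $\nu$, independently of
the sample. The code $h(x)\in\{0,1\}^m$ of a point $x\in\Sph$ is formed in two
steps.
\begin{enumerate}
\item Expand: compute the $m$ inner products $\theta_j\cdot x$.
\item Sparsify: set $h_j(x)=1$ for the $k$ largest of them and $h_j(x)=0$ for
the others, breaking ties by any measurable rule.
\end{enumerate}
Thus $x$ activates the $k$ directions nearest to it. The response region of
coordinate $j$ is $C_j=\{x:h_j(x)=1\}$. The estimator of \citet{sinha2026} is
\begin{equation}\label{eq:estimator}
\fhat_n(x)=\frac{m}{k^2S_{d-1}}\sum_{j=1}^m f_n(C_j)h_j(x)
=\frac1k\sum_{j:\,x\in C_j}w_j,
\qquad\text{where } w_j=\frac{f_n(C_j)}{pS_{d-1}}.
\end{equation}
Every point lies in exactly $k$ regions, so it is enough to show that each $w_j$
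is close to $f$ throughout $C_j$. The weight $w_j$ is the height of a histogram
on the bin $C_j$, computed as if $\nu(C_j)$ were equal to $p$.

\section{Density estimation rates}\label{sec:rates}

We begin with a bound for an arbitrary bounded density. The theorem of Sinha and
Tosh and the optimal rate follow from it by substitution. The lower bound comes
last and is independent of the rest.

\subsection{General density estimation rates}

\begin{definition}\label{def:parameters}
The modulus of continuity of $f$ is
$\omega(t)=\sup\{|f(x)-f(x')|:\|x-x'\|\le t\}$. For $0<\delta<1$, put
\[
\ell=2d+\log\frac{2m}{\delta},\qquad
\epsilon=3\sqrt{\frac{\ell}{k}},\qquad
\rho=\frac{4}{\sqrt3}\big(6\sqrt d\,p\big)^{1/(d-1)},
\]
\[
\gamma_n=2\sqrt{\frac{\|f\|_\infty\log(m/\delta)}{npS_{d-1}}}
+\frac{2\log(m/\delta)}{3npS_{d-1}}.
\]
\end{definition}

The quantities $\gamma_n$ and $\rho$ are exactly those in Lemmas~5.4 and~5.6 of
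\citet{sinha2026}. The next lemma contains everything we need about the random
directions.

\begin{lemma}\label{lem:regions}
Let $0<\delta<1$ and $k\ge36\ell$. With probability at least $1-\delta$, every
$j=1,\dots,m$ satisfies
\[
|\nu(C_j)-p|\le\epsilon p\qquad\text{and}\qquad\diam(C_j)\le\rho .
\]
\end{lemma}

\begin{proof}[Proof sketch]
Let $Z$ be the set of $y$ for which the smallest cap around $y$ holding $k$
directions has mass outside $(1\pm2\epsilon/3)p$. A binomial tail bound gives
$\Pr(y\in Z)\le2e^{-\ell}$ for each $y$, so $\nu(Z)\le e^{-2d}/m$ with
probability at least $1-\delta$. Outside $Z$, the region $C_j$ lies between two
caps of mass $(1\pm2\epsilon/3)p$, which gives its volume. Since $Z$ is so small,
every $x$ has a point $y\notin Z$ nearby. The $k$ directions near $y$ are also
near $x$, so $x$ cannot activate a distant direction.
\end{proof}

Given the directions, each $nf_n(C_j)$ is again binomial. Applying the same tail
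bound to these $m$ counts yields the following.

\begin{theorem}\label{thm:general}
Let $0<\delta<1$ and $k\ge36\ell$. With probability at least $1-2\delta$,
\[
\|f-\fhat_n\|_\infty\le\epsilon\|f\|_\infty+\omega(\rho)+\gamma_n .
\]
\end{theorem}

\subsection{Smooth density estimation rates}

\begin{definition}
For $L,\beta,r>0$, the density $f$ is $L,\beta,r$-smooth if
$\omega(t)\le Lt^\beta$ for all $t\le r$. It is $L,\beta$-smooth if this holds
for all $t$, or equivalently with $r=2$.
\end{definition}

The next statement is Theorem~5.7 of \citet{sinha2026}, with their absolute
constant $c_0$ made explicit and the additive constant $2$ in their bound lowered
to $1$.

\begin{theorem}\label{thm:main}
Fix any $c_0\ge3$ and $0<\delta<1$, and let $C_\delta=c_0\log(2/\delta)$. Suppose
that $f$ is $L,\beta,r$-smooth and that
\[
k\ge\max\{4C_\delta^2\,d\log m,\ L^{-2}r^{-2\beta}\},\qquad
m\ge6\sqrt d\Big(\frac4{\sqrt3}\Big)^{d-1}L^{(d-1)/\beta}\,
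k^{1+\frac{d-1}{2\beta}}.
\]
Then, with probability at least $1-2\delta$,
\[
\|f-\fhat_n\|_\infty\le
\big(\|f\|_\infty C_\delta\sqrt{d\log m}+1\big)k^{-1/2}+\gamma_n .
\]
\end{theorem}

\begin{proof}[Proof sketch]
The hypotheses imply $\epsilon\le C_\delta\sqrt{d\log m/k}\le1/2$ and
$\omega(\rho)\le k^{-1/2}$, so Theorem~\ref{thm:general} gives the bound.
\end{proof}

Balancing the three terms of Theorem~\ref{thm:general} gives the rate. From here
on, write $s=2\beta+d-1$ and $\psi_n=(\log n/n)^{\beta/s}$.

\begin{corollary}\label{cor:rate}
Fix $d,L,\beta,r$. Take $m=\Theta(n)$ and
$k=\Theta\big(n^{2\beta/s}(\log n)^{(d-1)/s}\big)$. Uniformly over
$L,\beta,r$-smooth densities, $\|f-\fhat_n\|_\infty=O(\psi_n)$ with probability
at least $1-2n^{-2}$, and $\EE\|f-\fhat_n\|_\infty=O(\psi_n)$.
\end{corollary}

\begin{remark}
These are the values of $m$ and $k$ proposed by \citet{sinha2026}. They miss the
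condition on $m$ in Theorem~\ref{thm:main} by a power of $\log n$, so we derive
the corollary from Theorem~\ref{thm:general}, which has no such condition.
\end{remark}

\subsection{Lower bounds on density estimation rates}

No estimator improves on Corollary~\ref{cor:rate}. \citet[Theorem~5.8]{sinha2026}
state this for $d>4$. The restriction $\beta\le1$ below is necessary, because for
$\beta>1$ the only $L,\beta$-smooth density is the uniform one.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$, $L>0$ and $0<\beta\le1$. Then
\[
\inf_{\tilde f}\ \sup_{f}\ \EE\|\tilde f-f\|_\infty=\Omega(\psi_n),
\]
where $\tilde f$ ranges over estimators based on $n\ge2$ samples and $f$ ranges
over $L,\beta$-smooth densities on $\Sph$.
\end{theorem}

\begin{proof}[Proof sketch]
Perturb the uniform density by a pair of opposite bumps of width $1/N$ and height
of order $N^{-\beta}$, placed at one of $N$ positions along a great circle. For a
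suitable $N$ of order $(n/\log n)^{1/s}$, the averaged likelihood ratio has
vanishing variance, so the sample does not reveal whether the bumps are present.
\end{proof}

\section{Conclusions and limitations}\label{sec:conclusions}

The optimal $\ell_\infty$ rate of the expand-and-sparsify estimator needs no
uniform law of large numbers for caps. A first moment bound on the volume of one
exceptional set does the same work and gives a sharper bound.

We do not recover the exact inclusion of every $C_j$ between two almost equal
caps \citep[Lemma~5.2]{sinha2026}, which the theorem turns out not to need. We
have also not revisited the mode estimation algorithms of that paper. Finally,
like the original proof, ours relies on the directions being uniform, so that
caps of equal radius have equal mass. It does not address learned directions or
adaptation to data of low intrinsic dimension.

\appendix

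\section{Proofs from Section~\ref{sec:rates}}\label{app:proofs}

We use two textbook estimates, both proved in Appendix~\ref{app:auxiliary}. The
first is Bernstein's inequality \citep[Theorem~2.10]{boucheron2013}: if $Y$ is
binomial with $\EE Y\le v$, where $v>0$, then for $t>0$ and either choice of sign,
\begin{equation}\label{eq:bernstein}
\Pr\big(\pm(Y-\EE Y)\ge\sqrt{2vt}+t/3\big)\le e^{-t}.
\end{equation}
The second says that a cap is at least as large as its base:
\begin{equation}\label{eq:cap}
V(a)\ge\frac{(\sin a)^{d-1}}{3\sqrt d}\qquad\text{for }0\le a\le\pi/2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:regions}}

\begin{proof}
Let $U_j(y)=V(\angle(y,\theta_j))$. This is uniform on $[0,1]$ when either one of
$y,\theta_j$ is fixed and the other is drawn from $\nu$. Let $U(y)$ be the $k$-th
smallest of $U_1(y),\dots,U_m(y)$. However ties are broken,
\begin{equation}\label{eq:winners}
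\{y:U_j(y)<U(y)\}\ \subset\ C_j\ \subset\ \{y:U_j(y)\le U(y)\}.
\end{equation}
Put $\eta=2\sqrt{\ell/k}\le1/3$ and
\[
Z=\{y:|U(y)-p|>\eta p\}.
\]

\emph{The set $Z$ is small.} Fix $y$. If $y\in Z$, then either at least $k$ of
the $U_j(y)$ are at most $(1-\eta)p$, or $(1+\eta)p<1$ and fewer than $k$ of them
are at most $(1+\eta)p$. Each case is a one-sided deviation of a binomial
variable from its mean $(1\mp\eta)k\le4k/3$, by at least
$\eta k=2\sqrt{k\ell}\ge\sqrt{8k\ell/3}+\ell/3$. So \eqref{eq:bernstein} gives
$\Pr(y\in Z)\le2e^{-\ell}=\delta e^{-2d}/m$. By Fubini's theorem the same bound
holds for $\EE\,\nu(Z)$. By Markov's inequality, with probability at least
$1-\delta$,
\begin{equation}\label{eq:small}
\nu(Z)\le e^{-2d}/m .
\end{equation}
Assume \eqref{eq:small}. The rest of the proof is deterministic.

\emph{Volumes.} By \eqref{eq:winners},
\[
\{U_j<(1-\eta)p\}\setminus Z\ \subset\ C_j\ \subset\ \{U_j\le(1+\eta)p\}\cup Z .
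\]
Since $U_j$ is uniform under $\nu$, we get
$|\nu(C_j)-p|\le\eta p+1/m=(\eta+1/k)p\le\epsilon p$.

\emph{Diameters.} We may assume $\rho<2$. Let $a=\arcsin(\rho/2)$. For
$0\le t\le1$, concavity gives $\sin(ta)\ge t\rho/2$, so \eqref{eq:cap} and the
definition of $\rho$ give $V(ta)\ge2p\,(2t/\sqrt3)^{d-1}$. As $4\sqrt3<7<e^2$,
\[
V(a/8)>\nu(Z)\qquad\text{and}\qquad V(7a/8)\ge2p .
\]
Take any $x\in C_j$. By the first inequality, some $y\notin Z$ has
$\angle(x,y)\le a/8$. By the second, $U(y)<2p\le V(7a/8)$, so at least $k$
directions lie within angle $7a/8$ of $y$, and hence within angle $a$ of $x$.
Since $\theta_j$ is one of the $k$ directions nearest to $x$, it follows that
$\angle(x,\theta_j)\le a$. Any two points of $C_j$ are therefore at an angle of
at most $2a<\pi$, and $\diam(C_j)\le2\sin a=\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Condition on directions that satisfy the conclusion of Lemma~\ref{lem:regions}.
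Since $\epsilon\le1/2$, each $nf_n(C_j)$ is binomial with mean at most
$\frac32npS_{d-1}\|f\|_\infty$. Let $t=\log(2m/\delta)$; as $m\ge k\ge8$, we have
$t\le\frac43\log(m/\delta)$. By \eqref{eq:bernstein}, with probability at least
$1-2me^{-t}=1-\delta$, every $j$ satisfies
\[
\Big|w_j-\frac{f(C_j)}{pS_{d-1}}\Big|
\le\sqrt{\frac{3\|f\|_\infty t}{npS_{d-1}}}+\frac{t}{3npS_{d-1}}\le\gamma_n .
\]
Let $\bar f_j$ be the average of $f$ over $C_j$, so that
$f(C_j)/(pS_{d-1})=\bar f_j\,\nu(C_j)/p$. For every $x\in C_j$,
\[
|w_j-f(x)|
\le\gamma_n+\bar f_j\Big|\frac{\nu(C_j)}{p}-1\Big|+|\bar f_j-f(x)|
\le\gamma_n+\epsilon\|f\|_\infty+\omega(\rho).
\]
By \eqref{eq:estimator}, averaging over the $k$ regions that contain $x$ gives
the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
There is nothing to prove if $\delta\ge1/2$, so assume
$u=\log(2/\delta)\ge\log4$. From $m\ge k\ge4C_\delta^2d\log2>8$ we get
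$\log m\ge2$, and thus
\[
\frac{\ell}{d\log m}=\frac{2}{\log m}+\frac1d+\frac{u}{d\log m}
\le\frac32+\frac u4\le u^2 .
\]
Hence $9\ell\le C_\delta^2d\log m$, which gives both $k\ge36\ell$ and
$\epsilon\le C_\delta\sqrt{d\log m/k}$. The hypothesis on $m$ rearranges to
$\rho\le(L\sqrt k)^{-1/\beta}$, and this is at most $r$ because
$k\ge L^{-2}r^{-2\beta}$. So $\omega(\rho)\le L\rho^\beta\le k^{-1/2}$. Now apply
Theorem~\ref{thm:general}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
Averaging over $B(x,r)$ gives $f(x)\le Lr^\beta+1/\vol(B(x,r))$, so
$\|f\|_\infty=O(1)$. Take $\delta=n^{-2}$. Then $\ell=O(\log n)$, and
$36\ell\le k\le m$ for large $n$. Since $np=\Theta(k)$ and
$(\log n)/k=\Theta(\psi_n^2)$, both $\epsilon$ and $\gamma_n$ are $O(\psi_n)$.
Also $\rho=\Theta((\log n/n)^{1/s})$ is eventually at most $r$, so
$\omega(\rho)=O(\psi_n)$. Theorem~\ref{thm:general} gives the first claim.
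Finally, $0\le\fhat_n\le m/S_{d-1}$ always, so the failure event adds only
$O(1/n)$ to the expected error.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Place $z_1,\dots,z_{2N}$ at equal intervals on a great circle. Their pairwise
distances are at least $2\sin(\pi/(2N))\ge2/N$. The bumps
$b_i(x)=\max\{0,\,1/N-\|x-z_i\|\}^\beta$ are therefore positive on disjoint sets.
They have equal integrals and satisfy $|b_i(x)-b_i(x')|\le\|x-x'\|^\beta$. With
$c=\min\{1,LS_{d-1}/2\}$, define
\[
f_0=\frac1{S_{d-1}},\qquad g_j=c\,(b_j-b_{N+j}),\qquad
f_j=\frac{1+g_j}{S_{d-1}}\qquad(j=1,\dots,N).
\]
Then $f_0,\dots,f_N$ are $L,\beta$-smooth densities, and for $j\ge1$ we have
$\|f_j-f_0\|_\infty=\Delta$, where $\Delta=cN^{-\beta}/S_{d-1}$. A ball of radius
$1/N$ has mass $O(N^{-(d-1)})$, so $\int g_j^2\,d\nu\le AN^{-s}$ for a constant
$A$ that depends only on $d$.

Let $P_j$ be the law of the sample under $f_j$, and let
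$\Lambda=\frac1N\sum_{j=1}^N\prod_{i=1}^n(1+g_j(x_i))$. Under $P_0$ the $N$
products have mean $1$ and are uncorrelated, because $\int g_j\,d\nu=0$ and
$g_jg_{j'}=0$ for $j\ne j'$. With $N=\lceil(2Asn/\log n)^{1/s}\rceil$,
\[
\Var_0\Lambda\le\frac{(1+AN^{-s})^n}{N}\le\frac{n^{1/(2s)}}{N}\longrightarrow0 .
\]
So $\EE_0|\Lambda-1|\le1/2$ for large $n$. For any estimator $\tilde f$, the
event $E=\{\|\tilde f-f_0\|_\infty<\Delta/2\}$ then satisfies
\[
P_0(E^c)+\frac1N\sum_{j=1}^NP_j(E)
=1+\EE_0[(\Lambda-1)\mathbf 1_E]\ge\frac12 .
\]
On $E$ we have $\|\tilde f-f_j\|_\infty\ge\Delta/2$ for all $j\ge1$. Thus, under
one of $f_0,\dots,f_N$, the error is at least $\Delta/2$ with probability at
least $1/4$. The minimax risk is therefore at least $\Delta/8=\Omega(\psi_n)$ for
large $n$. It is nonincreasing in $n$, so a smaller constant covers the finitely
many remaining values of $n$.
\end{proof}

\subsection{Auxiliary proofs}\label{app:auxiliary}

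\begin{proof}[Proof of \eqref{eq:bernstein}]
For $0<\lambda<3$, the inequalities $1+z\le e^z$ and $q!\ge2\cdot3^{q-2}$ (for
$q\ge2$) give
\[
\log\EE e^{\pm\lambda(Y-\EE Y)}\le v\,(e^{\pm\lambda}-1\mp\lambda)
\le\frac{v\lambda^2}{2(1-\lambda/3)} .
\]
Apply Markov's inequality with $1/\lambda=1/3+\sqrt{v/(2t)}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:cap}]
Orthogonal projection along the axis of the cap does not increase area, and it
maps the cap onto a $(d-1)$-dimensional ball of radius $\sin a$. Therefore
\[
V(a)\ge\frac{\Gamma(d/2)}{2\sqrt\pi\,\Gamma((d+1)/2)}(\sin a)^{d-1}
\ge\frac{(\sin a)^{d-1}}{\sqrt{2\pi d}},
\]
where the last step uses $\Gamma((d+1)/2)^2\le\Gamma(d/2)\Gamma(d/2+1)$, by
log-convexity. Finally, $\sqrt{2\pi}<3$.
\end{proof}

\end{document}
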